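# Random Sampling Auctions for Logarithmic Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Devanur, Hartline, and Talwar [6] give a truthful auction for $m$ commodities in limited supply that earns a $1-\epsilon$ fraction of the payoff of the best offer in a class $\mathcal G$. They need the optimal payoff, and the supply of every commodity, to be $\Omega(\epsilon^{-2}\ln(m|\mathcal G|))$ times the contribution of one bidder. We show that the supply need not depend on the class of offers at all: a supply of order $\epsilon^{-2}\ln m$ and a payoff of order $\epsilon^{-2}\ln|\mathcal G|$ suffice. This holds for arbitrary preferences and every linear objective, and against a stronger benchmark. For that benchmark both conditions are optimal up to constant factors once $m$ and $|\mathcal G|$ are polynomially large in $1/\epsilon$. We also show that the auction of [6] has no such guarantee.

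**Keywords:** Prior-Free Mechanism Design, Limited Supply, Random Sampling, Shadow Prices, Multiplicative Weights.

## 1 Introduction

A seller who chooses an offer by looking at a sample of the market runs two risks. The offer may earn less than the sample suggested, and it may sell more than is in stock. The first risk grows with the number of offers considered. In this paper we show that the second need not, provided the seller may withhold some entries of the chosen menu.

Random sampling auctions were introduced by Goldberg et al. [14], and Balcan et al. [5] analyzed them for a general class $\mathcal G$ of offers in unlimited supply. The closest work to ours is the extension to limited supply in [6]. Its auction, RSLS, is within $1-\epsilon$ of the best offer with probability $1-\delta$ when both the optimal payoff and every supply are $\Omega(\epsilon^{-2}\ln(m|\mathcal G|/\delta))$ times one bidder's contribution. (For several commodities, [6, Theorem 8] divides the supply by the square of the largest demand. For demands in whole units this is more restrictive still.)

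Later work on packing programs in random order [11, 2] reached a supply of order $\epsilon^{-2}\ln m$ [18, 15, 1]. Kesselheim et al. [18] even replace $m$ by the number of commodities in a bundle, and Ghuge et al. [12] give robust and single-sample versions. These algorithms decide on each request after seeing its payoffs. They yield truthful mechanisms for the welfare of quasi-linear bidders, but do not address profit against a class of offers, or general preferences. Learning with knapsack constraints [3, 4, 16] does compete with a class of policies, and has been carried over to random order [8], but the budgets required grow with the class. Balcan et al. [7] treat richer classes of limited supply auctions, with an incomparable guarantee that involves market shrinkage and partition discrepancy. We know of no earlier result that removes $|\mathcal G|$ from the supply condition in the generality of [6].

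Our main result, Theorem 2, does so. Let $p_{\max}$ and $x_{j,\max}$ bound one bidder's payoff and demand for commodity $j$. We give a truthful mechanism whose actual payoff is at least $(1-\epsilon)\mathrm{OPT}^*$ with probability $1-\delta$ whenever

$$\frac{\mathrm{OPT}^*}{p_{\max}}\ge \frac{c}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}\qquad\text{and}\qquad \frac{C_j}{x_{j,\max}}\ge \frac{c}{\epsilon^2}\ln\frac{2m}{\delta}\quad\text{for all } j,$$

where $c$ is an absolute constant. The benchmark $\mathrm{OPT}^*$ allows a lottery over offers. For profit, it also lets the seller choose which bidders to serve. The guarantee holds against the benchmark of [6] as well. In outline, the mechanism is:

1. Use a small random sample to estimate the scale of the optimal payoff.
2. Visit the other bidders in random order, maintaining weights on the offers and shadow prices on the commodities.
3. Show each bidder a random offer, after deleting the entries that are too costly at the shadow prices.

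Several ingredients are known. Offers are treated as experts in [9]. Shadow prices are learned by multiplicative weights in [15, 1], and playing a primal learner against a dual one is the method of [16]. Time is used as an extra commodity in [3], and the scale is estimated from a sample in [1]. For profit, our deletion rule is the classical bid-price control [20].

Our contribution is to use deletion to charge the error of learning the offer to the payoff alone. The difficulty is that a bidder whose favorite entry is deleted does not leave, but buys something else. For an objective such as welfare, we cannot even tell which entries are worth their cost without consulting the bid. We therefore delete all entries whose cost exceeds a *uniformly random cap*. The expected saving from the cap cancels the second-order term in the learner's regret (Lemma 5). Two examples show what is gained.

**Pricing Many Web Pages.** A publisher has $m$ pages and $k$ candidate prices per page, so $|\mathcal G|=k^m$, and advertisers have budgets. For fixed $\delta$, the bound of [6] asks each page to have supply for order $\epsilon^{-2}m\ln k$ advertisers. We ask for order $\epsilon^{-2}\ln m$. The term $m\ln k$ is charged only once, to the total payoff from all pages.

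**Markets with Large Buyers.** A seller of one commodity faces many small buyers and a few large ones. For fixed $\epsilon$ and $\delta$, we allow a buyer to demand a constant fraction of the stock, however rich $\mathcal G$ is. For profit we can drop the supply condition altogether (Corollary 3).

Section 2 defines the benchmarks and the mechanism. Section 3 proves the guarantee, Section 4 gives lower bounds, and Section 5 discusses limitations. Three probabilistic lemmas are proved in Appendix A.

## 2 Preliminaries

There is a set $S$ of $n$ bidders and a supply $\mathbf C=(C_1,\dots,C_m)$. An *option* is a bundle in $\mathbb R_{\ge0}^m$ together with a payment. An *offer* is a finite menu of options, which may depend on public attributes of the bidder. Every menu contains the null option of receiving and paying nothing. Each bidder ranks the options arbitrarily, with ties broken in a fixed way, and takes the top option of any menu.

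Each choice produces a non-negative *payoff*, determined by the option and the bidder's preferences. The null option has payoff zero, and the objective is the sum of the payoffs. For *profit* the payoff is the payment. We call any other such objective, for example welfare, *general*.

Let $\mathcal G$ be a finite class of offers. Write $p(i,g)$ and $\mathbf x(i,g)$ for the payoff and bundle when bidder $i$ faces $g$, and $p(S,g)$ and $\mathbf x(S,g)$ for their sums over $S$. We assume $p(i,g)\le p_{\max}$ and $x_j(i,g)\le x_{j,\max}$ for $i\in S$ and $g\in\mathcal G$. The mechanism does not need to know these bounds.

**Definition 1 (Benchmarks of [6])** *Order the bidders at random, and let $P(S,g,\mathbf C)$ be the payoff of the longest prefix whose demands under $g$ fit in the supply. Let $\tilde P(S,g,\mathbf C)=p(S,g)\min_j \frac{C_j}{\max[C_j,\,x_j(S,g)]}$. Put $\mathrm{OPT}=\max_g\mathbf E[P(S,g,\mathbf C)]$ and $\widetilde{\mathrm{OPT}}=\max_g\tilde P(S,g,\mathbf C)$.*

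Let $\mathcal G^+$ be $\mathcal G$ together with the offer containing only the null option.

**Definition 2 (Plans)** *A* plan *is a distribution $\mu$ on $\mathcal G^+$ with numbers $0\le y_{ig}\le\mu_g$ such that $\sum_{i,g}y_{ig}\mathbf x(i,g)\le\mathbf C$. For a penalty $L\ge0$, let*

$$\mathrm{LP}_L(S,\mathbf C)=\max_{\mu,y}\sum_{i,g}\big[y_{ig}\,p(i,g)-L(\mu_g-y_{ig})\big].$$

*For $L=\infty$ we require $y_{ig}=\mu_g$. Let $\mathrm{OPT}^*(S,\mathbf C)$ be $\mathrm{LP}_0(S,\mathbf C)$ for profit and $\mathrm{LP}_\infty(S,\mathbf C)$ for a general objective.*

We omit the arguments when they are $(S,\mathbf C)$. Mixing one offer with the null offer shows that $\widetilde{\mathrm{OPT}}\le\mathrm{LP}_\infty\le \mathrm{LP}_L\le\mathrm{LP}_0$. Every feasible prefix is a plan, so also $\mathrm{OPT}\le\mathrm{LP}_0$. Linear programming duality, applied to the supply constraints, gives

$$\mathrm{LP}_L(S,\mathbf C)=\min_{\lambda\ge0}\Big[\lambda\cdot\mathbf C+\max_{g\in\mathcal G^+}\sum_{i\in S}\max\big(p(i,g)-\lambda\cdot\mathbf x(i,g),\,-L\big)\Big].\tag{1}$$

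Fix $\epsilon,\delta\in(0,1)$ and set

$$\eta=\frac{\epsilon}{2000},\qquad \ell=\ln\frac{50|\mathcal G|}{\delta},\qquad \ell'=\ln\frac{50m}{\delta},\qquad B=\frac{\ell'}{\eta^2}.$$

Our two assumptions are

$$\text{(A1)}\quad \frac{\mathrm{OPT}^*}{p_{\max}}\ge\frac{\ell}{\eta^2},\qquad\qquad\text{(A2)}\quad \frac{C_j}{x_{j,\max}}\ge B\ \text{ for all } j.$$

Except in Section 4, we rescale each commodity so that $C_j=B$. Then (A2) says that all demands are at most 1. We also add dummy bidders, who always take the null option, until $n\ge B$. This changes no benchmark.

**Definition 3 (Filter)** *Given shadow prices $\lambda\ge0$ and a number $H>0$, the* cost *of an option with bundle $\mathbf x$ is $\lambda\cdot\mathbf x$, and its* score *is the minimum of its payoff and $\eta H$. To* filter *an offer, delete every option with more than one unit of some commodity. Then:*

- *For profit, delete every option whose cost exceeds its score.*
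- *For a general objective, draw $K$ uniformly from $[0,H/2]$ and delete every option whose cost exceeds $K$.*

The filter does not use the preferences of the bidder who will see the menu. Shadow prices are never charged to anyone.

**Definition 4 (RSF)** *The* random sampling auction with filtering *runs as follows.*

1. *Order the bidders uniformly at random. Let $R$ be the first $s=\lceil36\eta n\rceil$, and let $\alpha=s/n$. These bidders get the null option. Set $Z=\frac2\alpha\mathrm{OPT}^*(R,2\alpha\mathbf C)$ and $H=\eta Z/\ell$. Stop if $Z=0$.*
2. *Let $w_1$ be uniform on $\mathcal G^+$ and $q_1$ uniform on $\{0,\dots,m\}$. For each remaining bidder $i_t$, $t=1,2,\dots$:*

   *(a) Set $\lambda_{t,j}=Zq_t(j)/B$ for $j=1,\dots,m$.*

   *(b) Draw an offer from $w_t$ and filter it using $\lambda_t$ and $H$. Give $i_t$ her top remaining option among those in stock.*

   *(c) From her bid, compute for each $g\in\mathcal G^+$ the expected score $p_t(g)$ and expected bundle $\mathbf x_t(g)$ of her choice from the filtered $g$, ignoring the stock. Let $\bar p_t$ and $\bar{\mathbf x}_t$ be their averages under $w_t$. Put $r_t(g)=p_t(g)-\lambda_t\cdot\mathbf x_t(g)$ and $\bar x_{t,0}=B/n$, and update*
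   $$w_{t+1}(g)\propto w_t(g)\big(1+r_t(g)/H\big),\qquad q_{t+1}(j)\propto q_t(j)\big(1+\eta\bar x_{t,j}\big).$$

Note that $w_t$ and $q_t$ depend on the bids and the order, but not on the draws in Step 2(b).

**Lemma 1** *For every outcome of its random choices, RSF is truthful and respects the supply.*

**Proof:** A bidder's menu is determined by the random choices and the earlier bids. She receives the option in it that her bid ranks highest, and it contains only options in stock. □

We use two standard tools. The first is the second-order regret bound of Cesa-Bianchi et al. [10].

**Lemma 2** *Let $v_1$ be uniform on a finite set $E$, and let $v_{t+1}(e)\propto v_t(e)(1+u_t(e))$, where $u_t(e)\ge-1/2$. For every $k$ and $e\in E$,*
$$\sum_{t\le k}\langle v_t,u_t\rangle\ge\sum_{t\le k}\big(u_t(e)-u_t(e)^2\big)-\ln|E|.$$

**Proof:** We have $\prod_t(1+\langle v_t,u_t\rangle)=\frac1{|E|}\sum_{e'}\prod_t(1+u_t(e'))$. Keep only the term $e$, take logarithms, and use $u-u^2\le\ln(1+u)\le u$ for $u\ge-1/2$. □

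The second is a Chernoff bound that holds for all prefixes at once.

**Lemma 3** *Let $X_1,\dots,X_N\in[0,M]$ be either (i) an adapted sequence with conditional means $\nu_t$, or (ii) a sample without replacement from a list, with every $\nu_t$ equal to the mean of the list. For $\gamma\in(0,1]$ and $u>0$, each of the following statements fails with probability at most $e^{1-u}$:*
$$\forall k:\ \sum_{t\le k}X_t\le(1+\gamma)\sum_{t\le k}\nu_t+\frac{Mu}\gamma,\qquad\quad\forall k:\ \sum_{t\le k}X_t\ge(1-\gamma)\sum_{t\le k}\nu_t-\frac{Mu}\gamma .$$

We always take $u=\ell$ or $u=\ell'$, and write $\delta_1=e^{1-\ell}$ and $\delta_2=e^{1-\ell'}$. Finally, we compare the two benchmarks of [6].

**Lemma 4** *Under (A2), $\mathrm{OPT}\le(1+2\eta)\widetilde{\mathrm{OPT}}$.*

## 3 The Payoff Guarantee

Section 3.1 bounds the effect of the filter on one bidder, and Section 3.2 shows that $Z$ has the right scale. Section 3.3 bounds the fractional payoff $\sum_t\bar p_t$, and Section 3.4 passes to the actual payoff. We assume (A1) and (A2) through Theorem 2. To treat both objectives together, let $\sigma=0$ for profit and $\sigma=1$ otherwise.

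### 3.1 The Filter

Lemma 2 credits an offer with $\psi(r)=r-r^2/H$ when its score less its cost is $r$. Without a filter, the quadratic term can be large for costly bundles.

**Lemma 5** *Suppose $p_{\max}\le\eta H$. Fix $i$, $g$ and $\lambda$, and put $p=p(i,g)$ and $c=\lambda\cdot\mathbf x(i,g)$. Let $r$ be the score less the cost of $i$'s choice from the filtered $g$. Then $r\ge-H/2$, and*
$$\mathbf E[\psi(r)]\ge\max\big((1-\eta)p-(1+2\eta)c,\ -\sigma H/3\big).$$

**Proof:** The bidder's favorite option in $g$ has score $p$, and it survives the first deletion by (A2). If it survives the second, she takes it and $r=p-c$.

For profit, every surviving option has $0\le r\le\eta H$, and the favorite is deleted only if $p<c$. Hence $\psi(r)\ge(1-\eta)r\ge(1-\eta)\max(p-c,0)$, which suffices.

For a general objective, $-K\le r\le\eta H$ always holds, and $\psi$ is increasing on this range. Thus
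$$\mathbf E[\psi(r)]\ge-\mathbf E[K+K^2/H]=-H/4-H/12=-H/3.$$
If $c\ge H/2$, the other term of the maximum is at most $\eta H-H/2\le-H/3$, and we are done.

Otherwise the favorite is deleted with probability $\beta=2c/H$. When it is kept, $\psi(r)\ge p-c-(p^2+c^2)/H\ge(1-\eta)p-c-c^2/H$. Given that it is deleted, $K$ is uniform on $[0,c]$. Therefore
$$\begin{aligned}\mathbf E[\psi(r)]&\ge(1-\beta)\Big((1-\eta)p-c-\frac{c^2}H\Big)-\beta\Big(\frac c2+\frac{c^2}{3H}\Big)\\&\ge(1-\eta)p-c-\beta p+\Big(\frac{\beta c}2-\frac{c^2}H\Big).\end{aligned}$$
The last bracket is zero, and $\beta p\le2\eta c$. □

### 3.2 Estimating the Scale

For a general objective, $Z$ may greatly overestimate $\mathrm{OPT}^*$, because the sample may miss all the heavy consumers of some offer. We show that in this case there is a correspondingly good plan that turns few bidders away.

The function $v\mapsto\mathrm{LP}_{32\sigma\eta v/\ell}$ is continuous, non-increasing, and at least $\mathrm{OPT}^*$. So there is a number $V\ge\mathrm{OPT}^*$ with
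$$V=\mathrm{LP}_{L^*},\qquad\text{where } L^*=32\sigma\eta V/\ell .$$
Neither $V$ nor $L^*$ is random.

**Lemma 6** *Except with probability $(2|\mathcal G|+3)\delta_1+m\delta_2$, we have $\mathrm{OPT}^*\le Z\le32V$.*

**Proof:** For the lower bound, restrict to $R$ a plan attaining $\mathrm{OPT}^*$. By Lemma 3 with $\gamma=1/2$, it uses at most $\frac32\alpha B+2\ell'\le2\alpha B$ of each commodity. By Lemma 3 with $\gamma=1/4$ and (A1), its payoff is at least $\frac34\alpha\mathrm{OPT}^*-4p_{\max}\ell\ge\frac\alpha2\mathrm{OPT}^*$. Hence $Z\ge\mathrm{OPT}^*$.

For the upper bound, let $\lambda^*$ attain the minimum in (1) for $\mathrm{LP}_{L^*}$. Write $c(i,g)=\lambda^*\cdot\mathbf x(i,g)$ and $f=\max(p-c,-L^*)$, suppressing the arguments $(i,g)$. Define
$$(a,b)=\begin{cases}(f,0)&\text{for profit,}\\(p,c)&\text{for a general objective, if } p-c\ge-L^*,\\(0,L^*)&\text{otherwise.}\end{cases}$$
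Then $f=a-b$, with $0\le a\le p_{\max}$ and $0\le b\le L^*+p_{\max}$. By Lemma 3 with $\gamma=1$ and $\gamma=1/2$, every $g\in\mathcal G^+$ satisfies
$$\sum_Ra\le2\alpha\sum_Sa+p_{\max}\ell,\qquad\sum_Rb\ge\frac\alpha2\sum_Sb-2(L^*+p_{\max})\ell .$$

Now bound $\mathrm{OPT}^*(R,2\alpha\mathbf C)$ by substituting $\lambda=4\lambda^*$ in (1). Each summand is at most $a-4b$. Indeed, in the three cases it is $\max(p-4c,0)\le f$, exactly $p-4c$, and $p-4c\le4(p-c)<-4L^*$. So
$$\mathrm{OPT}^*(R,2\alpha\mathbf C)\le8\alpha\,\lambda^*\cdot\mathbf C+2\alpha\max_g\sum_Sf+9p_{\max}\ell+8L^*\ell .$$
The maximum is non-negative because of the null offer, so the first two terms total at most $8\alpha V$. The last two total at most $9\eta^2V+256\eta V\le8\alpha V$. Thus $Z\le32V$.

We used Lemma 3 a total of $m$ times with $u=\ell'$ and $1+2|\mathcal G^+|$ times with $u=\ell$. □

### 3.3 Analyzing the Fractional Payoff of the RSF Mechanism

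Fix a plan $(\mu,y)$ attaining $\mathrm{LP}_{L^*}$, and put
$$p^*(i)=\sum_gy_{ig}\,p(i,g),\qquad\mathbf x^*(i)=\sum_gy_{ig}\,\mathbf x(i,g),\qquad d^*(i)=\sum_g(\mu_g-y_{ig}).$$
Then $V=\sum_i(p^*(i)-L^*d^*(i))$ and $\sum_i\mathbf x^*(i)\le\mathbf C$. We need the demands of this one plan to concentrate, and not those of every offer.

Let $T=\lceil(1-40\eta)n\rceil$. Since $s\le37\eta n$, more than $3\eta n$ bidders remain at the start of each step $t\le T$. Define $\Lambda_k=\sum_{t\le k}\lambda_t\cdot\mathbf C/n$, and note that $\Lambda_k\le Z$.

**Lemma 7** *Except with probability $(m+2)\delta_2$, every $k\le T$ satisfies $\sum_{t\le k}\lambda_t\cdot\mathbf x^*(i_t)\le\Lambda_k+7\eta Z$.*

Let $\tau$ be the first $k$ such that $\sum_{t\le k}\bar x_{t,j}\ge(1-40\eta)B$ for some $j\in\{0,\dots,m\}$. The index $j=0$ ensures that $\tau\le T$.

**Theorem 1** *Except with probability $(2|\mathcal G|+5)\delta_1+(2m+2)\delta_2$ over the order, $\mathrm{OPT}^*\le Z\le32V$ and*
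$$\sum_{t\le\tau}\bar p_t\ge(1-1762\eta)\min(V,Z).$$

**Proof:** Assume the conclusions of Lemmas 6 and 7. Then $p_{\max}\le\eta H$ and $\sigma H\le L^*$. By two more uses of Lemma 3, assume also that for all $k\le T$,
$$\sum_{t\le k}p^*(i_t)\ge(1-\eta)\frac kn\sum_ip^*(i)-\frac{p_{\max}\ell}\eta,\qquad\sum_{t\le k}d^*(i_t)\le\frac{2k}n\sum_id^*(i)+\ell.\tag{2}$$
All sums over $t$ below run up to $\tau$.

*Step 1: the offers.* Apply Lemma 2 to $w_t$ with $u_t=r_t/H$. Since $H\ln|\mathcal G^+|\le\eta Z$, every $g\in\mathcal G^+$ satisfies
$$\sum_t(\bar p_t-\lambda_t\cdot\bar{\mathbf x}_t)\ge\sum_t\psi(r_t(g))-\eta Z .$$
As $\psi$ is concave, $\psi(r_t(g))$ is at least the bound in Lemma 5. Average over $g$ according to $\mu$. For bidder $i$, give weight $y_{ig}$ to the first term of that bound and weight $\mu_g-y_{ig}$ to the second. This gives
$$\sum_t(\bar p_t-\lambda_t\cdot\bar{\mathbf x}_t)\ge\sum_t\Big[(1-\eta)p^*(i_t)-\frac{\sigma H}3d^*(i_t)\Big]-(1+2\eta)\sum_t\lambda_t\cdot\mathbf x^*(i_t)-\eta Z .$$
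We have $\frac23\sigma H\le(1-2\eta)L^*$ and $p_{\max}\ell/\eta\le H\ell=\eta Z$. So by (2), the first sum on the right is at least $(1-2\eta)\frac\tau nV-2\eta Z$. By Lemma 7, the subtracted cost term is at most $(1+2\eta)(\Lambda_\tau+7\eta Z)\le\Lambda_\tau+10\eta Z$. Hence
$$\sum_t(\bar p_t-\lambda_t\cdot\bar{\mathbf x}_t)\ge(1-2\eta)\frac\tau nV-\Lambda_\tau-13\eta Z.\tag{3}$$

*Step 2: the prices.* Apply Lemma 2 to $q_t$ with $u_t(j)=\eta\bar x_{t,j}\in[0,\eta]$, comparing with an index that defines $\tau$:
$$\sum_t\sum_{j=0}^mq_t(j)\bar x_{t,j}\ge(1-\eta)(1-40\eta)B-\frac{\ell'}\eta\ge(1-42\eta)B .$$
After multiplication by $Z/B$, the $t$-th term on the left is $\lambda_t\cdot\bar{\mathbf x}_t+(Z-\lambda_t\cdot\mathbf C)/n$. Therefore
$$\sum_t\lambda_t\cdot\bar{\mathbf x}_t\ge\Lambda_\tau+\Big(1-\frac\tau n\Big)Z-42\eta Z.\tag{4}$$

*Step 3.* Let $W=\min(V,Z)$, so that $Z\le32W$. Adding (3) and (4),
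$$\sum_t\bar p_t\ge(1-2\eta)\frac\tau nV+\Big(1-\frac\tau n\Big)Z-55\eta Z\ge(1-2\eta)W-1760\eta W.\qquad\square$$

### 3.4 Analyzing the Actual Payoff of the RSF Mechanism

We can now prove the main result.

**Theorem 2** *There is an absolute constant $c$ for which the following holds, for profit and for every general objective. RSF is truthful and respects the supply. If*
$$\frac{\mathrm{OPT}^*}{p_{\max}}\ge\frac c{\epsilon^2}\ln\frac{2|\mathcal G|}\delta\qquad\text{and}\qquad\frac{C_j}{x_{j,\max}}\ge\frac c{\epsilon^2}\ln\frac{2m}\delta\quad\text{for all }j,$$
*then with probability at least $1-\delta$ its actual payoff is at least $(1-\epsilon)\max(\mathrm{OPT}^*,\mathrm{OPT})$. Explicitly, (A1) and (A2) suffice.*

**Proof:** The first claim is Lemma 1. Fix an order for which Theorem 1 holds. This fixes $\tau$ and all $w_t$ and $\lambda_t$. Let $o_t$ be the top option of $i_t$ in the filtered offer of Step 2(b), ignoring the stock. The $o_t$ are independent, with expected scores $\bar p_t$ and expected bundles $\bar{\mathbf x}_t$.

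By the definition of $\tau$, we have $\sum_{t\le\tau}\bar x_{t,j}\le(1-40\eta)B+1\le(1-39\eta)B$. By Lemma 3 with $\gamma=\eta$, except with probability $m\delta_2$, the options $o_1,\dots,o_\tau$ together use at most
$$(1+\eta)(1-39\eta)B+\ell'/\eta\le B$$
of each commodity. In that case, by induction on $t$, each $o_t$ is in stock and is what $i_t$ receives.

Scores lie in $[0,\eta H]$. By Lemma 3 again, except with probability $\delta_1$, the total score of these options is at least
$$(1-\eta)(1-1762\eta)W-\eta Z\ge(1-1795\eta)W\ge(1-1795\eta)\mathrm{OPT}^*,$$
where $W=\min(V,Z)$. Payoffs are at least scores, and later bidders contribute non-negative payoffs. Since $1-1795\eta\ge(1-\epsilon)(1+2\eta)$, Lemma 4 gives the stated bound.

The total failure probability is at most $(2|\mathcal G|+6)\delta_1+(3m+2)\delta_2\le13e\delta/50<\delta$. □

For profit, the supply condition can be exchanged for a further payoff term that does not involve $\mathcal G$.

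**Corollary 3** *Consider profit, with no listed price above $p_{\max}$ and with arbitrary supplies and demands. Suppose that*
$$\frac{\mathrm{OPT}^*}{p_{\max}}\ge\frac\ell{\eta^2}+\frac{mB}\epsilon=O\Big(\frac1{\epsilon^2}\ln\frac{2|\mathcal G|}\delta+\frac m{\epsilon^3}\ln\frac{2m}\delta\Big).$$
*Then a truthful mechanism earns at least $(1-2\epsilon)\mathrm{OPT}^*$ with probability at least $1-\delta$.*

**Proof:** Delete from every offer the options with more than $C_j/B$ of some commodity $j$. The new class satisfies (A2). Take an optimal plan for the old class, and set $y_{ig}=0$ whenever $i$'s favorite in $g$ was deleted. By the supply constraints, each commodity accounts for at most $B$ of the removed weight, so the plan loses at most $mBp_{\max}$. The new benchmark therefore satisfies (A1) and is at least $(1-\epsilon)\mathrm{OPT}^*$. Apply Theorem 2 to the new class. □

## 4 Lower Bounds

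We first show that a new mechanism was needed. Recall that RSLS [6] assigns each bidder to $S_1$ or $S_2$ by a fair coin. It finds an offer maximizing $\tilde P(\cdot,g,C/2)$ on each part, and collects that offer's prefix payoff $P(\cdot,g,C/2)$ on the other part.

**Theorem 4** *Let $C\ge2$ be even, let $k>C$, and let $n\ge k4^k$. There is a profit instance with $n$ bidders, one commodity of supply $C$, $p_{\max}=x_{\max}=1$, $|\mathcal G|=4^k+1$ and $\mathrm{OPT}\ge n/2$, on which RSLS has expected payoff $O(C/\ln|\mathcal G|)\cdot\mathrm{OPT}$.*

**Proof:** Mark $4^k$ disjoint blocks of $k$ bidders by a public attribute. Offer $g_0$ sells $C/(2n)$ units at price $1/2$. For each block there is an offer with price 1, which sells one unit to members of the block and $C/(2n)$ units to everyone else. All bidders accept all offers. Offer $g_0$ shows that $\mathrm{OPT}\ge n/2$.

With probability at least $1-2e^{-2^k}$, each part contains a whole block. The best estimated payoff on $S_1$ is then $|S_1|$. Any maximizer must belong to a block with at most $C/2$ members in $S_1$, and so with $k'>k/2$ members in $S_2$.

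The prefix in $S_2$ ends before the $(C/2+1)$-st of these members, whose expected position is
$$\frac{(C/2+1)(|S_2|+1)}{k'+1}\le\frac{2C(|S_2|+1)}k .$$
The other part is symmetric. So the expected payoff is at most $2C(n+2)/k+2ne^{-2^k}=O(Cn/k)$. □

The next two bounds adapt standard constructions: the equal-revenue argument of [13], and a random set system. For related supply bounds in online models, see [2, 12].

**Theorem 5** *Let $\epsilon\le1/8$ and $N\ge1$. There is a class of $2^N$ offers such that, even in unlimited supply, every truthful and individually rational mechanism has expected profit below $(1-\epsilon)\mathrm{OPT}$ on some instance with $\mathrm{OPT}/p_{\max}=\Omega(\epsilon^{-2}\ln|\mathcal G|)$.*

**Proof:** Take $N$ public groups of $k=\lfloor1/(64\epsilon^2)\rfloor$ quasi-linear unit-demand bidders, with independent values uniform on $\{1,2\}$. An offer posts price 1 or 2 to each group, and indifferent bidders buy.

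Fix the other bids, and let $a_v$ and $\pi_v$ be a bidder's winning probability and expected payment at value $v$. Then $\pi_1\le a_1$ and $\pi_2\le\pi_1+2(a_2-a_1)\le2-a_1$. So the expected profit is at most $Nk$.

The best price for a group earns $k+\max(Y,0)$, where $Y$ is a sum of $k$ random signs. Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}\ge\sqrt{k/3}$. Hence $\mathbf E[\mathrm{OPT}]\ge N(k+\sqrt k/4)\ge(1+2\epsilon)Nk$. Some profile therefore has ratio at most $1/(1+2\epsilon)<1-\epsilon$. Every profile has $\mathrm{OPT}\ge Nk$, and $p_{\max}=2$. □

**Theorem 6** *Let $\epsilon\le1/10$ and $m\ge\epsilon^{-8}$. There is an instance with one offer, $p_{\max}=x_{j,\max}=1$, supplies $C_j=\Omega(\epsilon^{-2}\ln m)$ and $\widetilde{\mathrm{OPT}}\ge\sqrt m/3$, in which every feasible and individually rational outcome has profit and welfare below $(1-\epsilon)\widetilde{\mathrm{OPT}}$.*

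**Proof:** Let $n=\lceil\sqrt m\rceil$, and let $k$ be the largest odd integer that is at most $\ln m/(80\epsilon^2)$. The hypotheses give $1/\epsilon\le k\le\epsilon n$. Each commodity $j$ has supply $(k-1)/2$ and is needed by an independent, uniformly random set $N_j$ of $k$ bidders. A bidder has value 1 if she gets a unit of everything she needs, and 0 otherwise. The offer sells these bundles at price 1, and each bidder buys her own. Thus $\widetilde{\mathrm{OPT}}=\frac n2(1-\frac1k)\ge(1-\epsilon)\frac n2$.

Fix a set $U$ of at least $(1-2\epsilon)n/2$ bidders. If $N_j$ is drawn one member at a time, each draw lands in $U$ with conditional probability at least $\frac12-2\epsilon$. So $U$ overdemands commodity $j$ with probability at least $\beta=\mathbf{Pr}[\mathrm{Bin}(k,\frac12-2\epsilon)>k/2]$.

Let $D_\pm$ be the laws of $k$ independent coins with biases $\frac12\pm2\epsilon$. Apply Cauchy–Schwarz separately to the outcomes with each majority:
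$$(1-16\epsilon^2)^{k/2}=\sum_z\sqrt{D_+(z)D_-(z)}\le2\sqrt{\beta(1-\beta)} .$$
Hence $\beta\ge\frac14e^{-20\epsilon^2k}\ge\frac14m^{-1/4}$. The probability that some such $U$ is feasible is at most $2^ne^{-m^{3/4}/4}<1$. So in some instance, every feasible outcome satisfies fewer than $(1-2\epsilon)n/2\le(1-\epsilon)\widetilde{\mathrm{OPT}}$ bidders. □

Taking $\delta=\epsilon$ in Theorem 2 gives expected payoff at least $(1-2\epsilon)\mathrm{OPT}^*$. For $m,|\mathcal G|\ge\epsilon^{-8}$, Theorems 5 and 6 match its two conditions up to constant factors.

## 5 Conclusions, Discussion and Open Problems

In limited supply, the size of the offer class need only be paid for in the total payoff, and the number of commodities only in the supply. Our guarantee holds against both benchmarks of [6]. Theorem 6, however, applies only to $\widetilde{\mathrm{OPT}}$ and larger benchmarks. We do not know whether a smaller supply suffices against $\mathrm{OPT}$ alone. It is also open whether $m$ can be replaced by the largest number of commodities in a bundle, as in [18].

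**Computational Issues.** RSF solves one linear program and then keeps a weight for each offer. It is therefore efficient for explicitly listed menus, but unlike RSLS it does not reduce the problem to a pricing oracle. Such a reduction would be valuable for item pricings. RSF also takes $\epsilon$ and $\delta$ as inputs and shows different menus to different bidders. Its constants are large, and we have not tried to optimize them.

## A Proofs of the Concentration Bounds

A sample without replacement is negatively associated [17]. Shao's comparison theorem [19] therefore gives the following.

**Theorem 7 ([17, 19])** *Let $\xi_1,\dots,\xi_N$ be drawn without replacement from a finite list of reals, and let $\xi'_1,\dots,\xi'_N$ be drawn with replacement. For every non-decreasing convex $\phi$,*
$$\mathbf E\,\phi\Big(\sum_t\xi_t\Big)\le\mathbf E\,\phi\Big(\sum_t\xi'_t\Big),\qquad\mathbf E\,\phi\Big(\max_k\sum_{t\le k}\xi_t\Big)\le\mathbf E\,\phi\Big(\max_k\sum_{t\le k}\xi'_t\Big).$$

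**Proof:** (of Lemma 3) Let $\xi_t=\frac\gamma M(X_t-(1+\gamma)\nu_t)$ for the first statement, and $\xi_t=\frac\gamma M((1-\gamma)\nu_t-X_t)$ for the second. Put $F=\max_k\sum_{t\le k}\xi_t$. We must bound $\mathbf{Pr}[F>u]$.

In case (i), use $e^z\le1+z+z^2$ for $|z|\le1$, together with $X_t^2\le MX_t$. These show that $e^{\xi_t}$ has conditional mean at most 1. The maximal inequality for non-negative supermartingales then gives $\mathbf{Pr}[F\ge v]\le e^{-v}$ for every $v$.

In case (ii), let $F'$ be the corresponding maximum for sampling with replacement, to which case (i) applies. By Theorem 7,
$$\mathbf{Pr}[F\ge u]\le\mathbf E(F-u+1)_+\le\mathbf E(F'-u+1)_+\le\int_{u-1}^\infty e^{-v}\,dv=e^{1-u}.\qquad\square$$

**Proof:** (of Lemma 4) Fix $g$, and let $j$ maximize $X=x_j(S,g)$. If $X\le B$ then $P=\tilde P$, so suppose $X>B$. Generate the order by independent uniform arrival times in $[0,1]$, and condition on bidder $i$ arriving at time $u$. She is in the prefix only if the demand $Y$ for commodity $j$, up to and including her own, is at most $B$.

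Since $(1-\eta)^x\le1-\eta x$ on $[0,1]$, we have $\mathbf E(1-\eta)^Y\le e^{-\eta uX}$. Markov's inequality gives
$$\mathbf{Pr}[Y\le B]\le\min\big(1,\ e^{\eta((1+\eta)B-uX)}\big).$$
Integrating over $u$, she is served with probability at most $((1+\eta)B+1/\eta)/X\le(1+2\eta)B/X$. Multiply by $p(i,g)$ and sum over $i$. □

The last proof controls the drift of the unseen bidders without a union bound over time. Gupta and Molinaro [15] address the same issue with a maximal inequality.

**Proof:** (of Lemma 7) If $Z=0$, take $\lambda_t=0$ and let $q_t$ be uniform, so that all variables are defined. Let $\rho=B/n$. At the start of step $t\le T$, the remaining bidders form a uniformly random set of size $n_t=n-s-t+1>3\eta n$. Let $Y_{t,j}$ be the sum of $x^*_j$ over this set, and let $\theta_t=\eta\sqrt{n/n_t}\le1$.

By Theorem 7, $\mathbf E\,e^{\theta_tY_{t,j}}\le e^{(\theta_t+\theta_t^2)n_t\rho}$. Hence the variable
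$$U_t=\max\Big(0,\ \max_j\big[\theta_tY_{t,j}-(\theta_t+\theta_t^2)n_t\rho\big]\Big)$$
satisfies $\mathbf E\,e^{U_t}\le m+1$. Put $\omega_t=1/\sqrt{nn_t}$. Rearranging the definition of $U_t$ gives, for every $j$,
$$Y_{t,j}/n_t\le\rho+\Delta_t,\qquad\text{where }\Delta_t=\omega_t(\eta B+U_t/\eta).$$

Let $\bar U$ be the average of $U_1,\dots,U_T$ with weights proportional to $\omega_t$. By Jensen's inequality, $\mathbf E\,e^{\bar U}\le m+1$. So $\bar U\le\ell'=\eta^2B$ except with probability $(m+1)\delta_2$. Since $\sum_t\omega_t\le2$, we then have $\sum_{t\le T}\Delta_t\le4\eta B$.

Now let $Q_t=\sum_{j\ge1}q_t(j)$ and $X_t=\sum_{j\ge1}q_t(j)x_j^*(i_t)\in[0,1]$. Given the earlier bidders, $q_t$ is fixed and $i_t$ is uniform among those remaining. So $X_t$ has conditional mean at most $\rho Q_t+\Delta_t$. By Lemma 3(i) with $\gamma=\eta$, except with a further probability $\delta_2$, every $k\le T$ satisfies
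$$\sum_{t\le k}X_t\le(1+\eta)\Big(\rho\sum_{t\le k}Q_t+4\eta B\Big)+\eta B\le\rho\sum_{t\le k}Q_t+7\eta B .$$
Multiplying by $Z/B$ gives the lemma. □
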